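\documentclass[10pt,journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\reals}{\mathbf{R}}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{DJAM without strong convexity: exact convergence conditions for learning personal models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents in a network can learn personal models by trading off their own losses against disagreement with their neighbors. The distributed Jacobi asynchronous method (DJAM) of Almeida and Xavier does this through pairwise exchanges, with nothing to tune. They proved that it converges when the losses are strongly convex and smooth and the communicating pairs are drawn independently at random. We determine exactly when it converges for closed convex losses and for schedules that are only required to use every link infinitely often. Provided that a solution exists, DJAM converges under all such schedules if and only if the solution is unique or the network has no matching cut. With three or more agents, it also converges on every network if the schedule is random, or if the time needed to use all links grows at most like a small multiple of a logarithm. This logarithmic order is sharp. We then show that ordering the two transmissions of each exchange gives a method that converges on every connected network under every such schedule. For piecewise linear-quadratic losses, we also obtain linear rates.
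\end{abstract}

%--------------------------------------%
\section{Learning personal models} \label{sec:problem}

Take $n\geq 2$ agents linked by a connected, undirected network with edge set $\mathcal{E}$. Agent $i$ owns a convex loss $f_i:\reals^p\to\reals\cup\{+\infty\}$, which measures how poorly a model fits its data; infinite values encode private constraints. The agents look for models that fit their data and vary little across edges:
\begin{equation} \label{prob}
\min_{\theta_1,\ldots,\theta_n}\quad
\frac12\sum_{\{i,j\}\in\mathcal{E}} W_{ij}\|\theta_i-\theta_j\|^2+\sum_{i=1}^n f_i(\theta_i),
\end{equation}
where $W_{ij}=W_{ji}>0$.\footnote{Links of weight zero can be deleted, and the remaining connected components treated separately.}

One pair of neighbors communicates in each round. We call the sequence of pairs a \emph{schedule}, and say that it is \emph{fair} if it contains every edge infinitely often. Fairness puts no bound on how outdated an agent's information may become. We ask whether it nevertheless suffices to solve~\eqref{prob}.

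\vspace*{2ex}

\noindent\textbf{Closest related works.} Almeida and Xavier~\cite{djam} introduced DJAM, extending a method of~\cite{vanhaese} for quadratic losses. Their main theorem gives convergence with probability one when every $f_i$ is strongly convex with Lipschitz gradient and the edges are drawn independently from a fixed positive distribution. Their proof rests on a contraction in a maximum norm. As in the classical theory~\cite{bt}, it carries over to nonsmooth losses and fair schedules, but the contraction is lost without strong convexity.

The strongest deterministic guarantees that we know for problems of the form~\eqref{prob} are those of Wu, Liu, Magn\'usson and Johansson~\cite{wu}. Their asynchronous proximal gradient method converges for strongly convex losses with unbounded delays~\cite[Thm.~1]{wu}, and for convex losses with bounded delays and update gaps~\cite[Thm.~2]{wu}. They exclude convex losses with unbounded delays, noting that even averaging can then fail in their model. That model allows one-way transmissions, whereas exchanges in DJAM are two-way. For the consensus counterpart of~\eqref{prob}, van Elst, Fercoq, Colin and Cl\'emen\c{c}on~\cite{goal} give a pairwise method that converges almost surely for nonsmooth convex losses, and linearly in expectation for piecewise linear-quadratic ones. Their analysis requires independently drawn edges.

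\vspace*{2ex}

\noindent\textbf{Contributions.} We remove strong convexity, smoothness and randomness together, without bounding the age of information. What remains is a combinatorial obstruction. A \emph{matching cut} is a partition of the agents into two nonempty groups such that each agent has at most one neighbor in the other group. Assuming only that the losses are closed, proper and convex and that~\eqref{prob} has a solution, we prove the following.
\begin{itemize}
\item Under a given fair schedule, DJAM converges from every initialization if and only if the solution is unique or the schedule yields consensus for zero losses (Theorem~\ref{thm:reduction}).
\item DJAM converges under all fair schedules if and only if the solution is unique or the network has no matching cut. If $n\geq3$, random schedules work on every network (Theorem~\ref{thm:main}).
\item A variant with the same number of computations and transmissions, DJAM-R, converges on every network under every fair schedule (Theorem~\ref{thm:main}).
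\item The convergence is linear if all losses are piecewise linear-quadratic or a single loss is strongly convex, in the sense of Theorem~\ref{thm:rate}.
\end{itemize}
To our knowledge, the two characterizations are new, as is the guarantee for DJAM-R.

\vspace*{2ex}

\noindent\textbf{Other related work.} Problem~\eqref{prob} is solved by broadcast coordinate descent in~\cite{bellet}. General nonexpansive iterations are treated with random blocks and relaxation in~\cite{cp}, and with unbounded delays and delay-dependent step sizes in~\cite{hy}. DJAM has neither relaxation nor step sizes.

After a translation, DJAM searches for a common fixed point of $n$ maps. This problem is studied in~\cite{ekn,fm,pcc}, and our Lemma~\ref{lem:chain} is a quantitative form of the strict convexity argument of Fullmer and Morse~\cite{fm}. For linear averaging with unbounded intervals between communications, see~\cite{bhot}. From~\cite{bt,bhot} we borrow the device of building counterexamples from ever longer phases with summable errors. Deducing consensus from common ancestors is Hajnal's scrambling argument~\cite{hajnal}. Lemma~\ref{lem:shadow} adapts the interior-ball estimate for Fej\'er monotone sequences~\cite[Ch.~5]{bc}, and the route from error bounds to linear rates follows Luo and Tseng~\cite{lt}.

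%--------------------------------------%
\section{DJAM and DJAM-R} \label{sec:algorithm}

Let $\mathcal{N}_j$ be the set of neighbors of agent $j$. Put $w_j:=\sum_{k\in\mathcal{N}_j}W_{jk}$ and $\alpha_{jk}:=W_{jk}/w_j$ for $k\in\mathcal{N}_j$, and let $\alpha>0$ be the smallest $\alpha_{jk}$. Define the proximal map
\[
P_j(z):=\arg\min_{\theta}\ f_j(\theta)+\frac{w_j}{2}\|\theta-z\|^2 .
\]

For each neighbor $j$, agent $i$ has a \emph{slot} $\Theta_i^j$ holding the last model received from $j$. The initial contents are arbitrary. Round $t=0,1,\ldots$ leads from time $t$ to time $t+1$. If it uses the edge $\{i,j\}$, then DJAM~\cite{djam} sets
\begin{equation} \label{eq:djam}
\Theta_i^j(t+1)=P_j\Big(\sum_{k\in\mathcal{N}_j}\alpha_{jk}\Theta_j^k(t)\Big),
\end{equation}
and does the same with $i$ and $j$ exchanged. No other slot changes.

The two transmissions in DJAM cross each other. In \emph{DJAM with reply} (DJAM-R), one agent, say $j$, transmits first, according to~\eqref{eq:djam}. Agent $i$ stores what it receives before computing its answer:
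\begin{equation} \label{eq:reply}
\Theta_j^i(t+1)=P_i\Big(\sum_{k\in\mathcal{N}_i}\alpha_{ik}\Theta_i^k(t+1)\Big).
\end{equation}
The choice of who transmits first is arbitrary, and we regard it as part of the schedule.

We say that a run \emph{converges} if there is a solution $\theta$ of~\eqref{prob} such that $\Theta_i^j(t)\to\theta_j$ for every slot. Each agent's own model, given by the right-hand side of~\eqref{eq:djam}, then converges to its component of $\theta$ too.

When all losses vanish, each $P_j$ is the identity and both methods are linear. We call this case \emph{plain averaging}. A schedule is \emph{mixing} for a method if plain averaging with $p=1$, started at any time from any contents, drives the \emph{spread} (largest content minus smallest content) to zero. This property does not involve the losses.

%--------------------------------------%
\section{Proof of convergence for DJAM and DJAM-R} \label{sec:proof}

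We assume throughout that \textbf{(A1)} each $f_i$ is closed, proper and convex, and~\eqref{prob} has a solution $\Theta^*$; and \textbf{(A2)} the schedule is fair. Statements apply to both methods unless we name one.

As in~\cite{djam}, we divide time into \emph{epochs}. Let $T_0:=0$, and let $T_{m+1}$ be the least $t$ such that every edge occurs among the rounds $T_m,\ldots,t-1$. By (A2), each $T_m$ is finite.

We work with the errors $\Theta_i^j-\Theta_j^*$. They obey~\eqref{eq:djam} and~\eqref{eq:reply} with $P_j$ replaced by
\[
Q_j(z):=P_j\Big(z+\sum_{k\in\mathcal{N}_j}\alpha_{jk}\Theta_k^*\Big)-\Theta_j^* .
\]
Let $R(z):=\max_j\|z-Q_j(z)\|$ and $C:=\{c: R(c)=0\}$.

\begin{lemma} \label{lem:solutions}
The solutions of~\eqref{prob} are the points $(\Theta_1^*+c,\ldots,\Theta_n^*+c)$ with $c\in C$. In particular, $C$ is closed and convex and contains $0$.
\end{lemma}

\begin{proof}
A point $\theta$ is optimal if and only if $0\in\partial f_j(\theta_j)+\sum_kW_{jk}(\theta_j-\theta_k)$ for all $j$, that is, $\theta_j=P_j(\sum_k\alpha_{jk}\theta_k)$ for all $j$. Hence the shift of $\Theta^*$ by $c$ is optimal exactly when $c\in C$. Now let $\theta$ be any solution. The cost is constant on the segment from $\Theta^*$ to $\theta$, so each of its convex summands is affine there. This forces $\theta_i-\theta_j=\Theta_i^*-\Theta_j^*$ on every edge. By connectivity, $\theta$ is a shift of $\Theta^*$.
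\end{proof}

Proximal maps are firmly nonexpansive~\cite[Ch.~12]{bc}, and so are their translates: for all $z,z'$,
\[
\|Q_j(z)-Q_j(z')\|^2\leq (z-z')^T(Q_j(z)-Q_j(z')).
\]
Thus $Q_j$ and $I-Q_j$ are $1$-Lipschitz, and
\begin{equation} \label{eq:firm}
(z-Q_j(z))^T(Q_j(z)-c)\geq0\quad\text{for } c\in C .
\end{equation}

\vspace*{1ex}

\noindent\textbf{Messages and their ancestors.} Each transmission is a \emph{message} $X$, born in some round $b(X)$. In formulas, $X$ stands for the error that the message carries. The \emph{parents} of a message $X$ sent by $j$ are the messages $X^k$, $k\in\mathcal{N}_j$, that $j$ holds when computing it, where $X^k$ came from $k$. Thus
\begin{equation} \label{eq:parents}
X=Q_j(z),\qquad z=\sum_{k\in\mathcal{N}_j}\alpha_{jk}X^k .
\end{equation}
Initial contents count as messages born in round $-1$, without parents. The two messages born in a round $t\geq0$ are \emph{twins}.

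An \emph{ancestor of $X$ at depth $q\geq 0$} is the end of a chain $X=Z_0,Z_1,\ldots,Z_q$ in which each message is a parent of the preceding one. Every slot is overwritten in every epoch. By induction on $q$, if $X$ is held at a time $t\geq T_{m+q+1}$, then
\begin{equation} \label{eq:age}
b(Z)\geq T_m \ \text{ for all its ancestors $Z$ at depth}\leq q .
\end{equation}

For $c\in C$, let $V_c(t)$ be the largest value of $\|X-c\|$ over the messages held at time $t$. Given also a time $s$, define the \emph{deficit}
\[
d(X):=V_c(s)^2-\|X-c\|^2 .
\]
Expanding $X^k-c=(X^k-X)+(X-c)$ gives, in the notation of~\eqref{eq:parents},
\begin{multline} \label{eq:deficit}
d(X)=\sum_{k}\alpha_{jk}\big(d(X^k)+\|X^k-X\|^2\big)\\
+2(z-X)^T(X-c).
\end{multline}
The last term is nonnegative by~\eqref{eq:firm}. By induction, every message held at time $s$ or computed afterwards has $d\geq0$. Hence $V_c$ is nonincreasing.

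The next two lemmas describe messages with a small deficit. Write $\Gamma_r:=r\alpha^{-r/2}$.

\begin{lemma} \label{lem:chain}
Fix $c\in C$ and $s=T_m$.
\begin{enumerate}
\item[(a)] If $Z$ is an ancestor of $X$ at depth at most $r$ and $b(Z)\geq s$, then $\|X-Z\|\leq\Gamma_r\sqrt{d(X)}$.
\item[(b)] If $X$ is held at a time $t\geq T_{m+n}$, then $R(X)\leq\Gamma_n\sqrt{d(X)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X=Z_0,\ldots,Z_q=Z$ be a chain with $b(Z)\geq s$. By~\eqref{eq:deficit}, $d(Z_l)+\|Z_l-Z_{l-1}\|^2\leq d(Z_{l-1})/\alpha$. So $d(Z_l)$ and $\|Z_l-Z_{l-1}\|^2$ are both at most $\alpha^{-l}d(X)$. The triangle inequality gives (a).

For (b), fix an agent $j$ and put $\delta:=\alpha^{-n/2}\sqrt{d(X)}$. Following a shortest path from the sender of $X$ to $j$, we reach an ancestor $Z$ sent by $j$, at depth at most $n-1$. By~\eqref{eq:age}, $b(Z)\geq s$. Hence $\|X-Z\|\leq(n-1)\delta$ and $d(Z)\leq\delta^2$. Write $Z=Q_j(z)$ as in~\eqref{eq:parents}. Convexity and~\eqref{eq:deficit} give
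\[
\|z-Z\|^2\leq\sum_k\alpha_{jk}\|Z^k-Z\|^2\leq\delta^2 .
\]
Therefore $\|Z-Q_j(Z)\|=\|Q_j(z)-Q_j(Z)\|\leq\delta$. Since $I-Q_j$ is $1$-Lipschitz, $\|X-Q_j(X)\|\leq n\delta$.
\end{proof}

Let $\Pi$ be the orthogonal projection onto the linear span of $C$, which is also its affine hull.

\begin{lemma} \label{lem:shadow}
Let $c\in C$ and $\rho>0$ be such that $c+h\in C$ whenever $h=\Pi h$ and $\|h\|\leq\rho$. Start plain averaging at time $s$ from the errors held at that time, using the same schedule, and let $\hat X$ be the counterpart of $X$ in that run. Then every message held at time $s$ or computed afterwards satisfies
\[
2\rho\,\|\Pi(X-\hat X)\|\leq d(X).
\]
\end{lemma}

\begin{proof}
We use induction in the order of computation. At time $s$ the left-hand side is zero. Let $X$ be as in~\eqref{eq:parents}. Applying~\eqref{eq:firm} at $c+h$ and maximizing over $h$ yields $(z-X)^T(X-c)\geq\rho\|\Pi(z-X)\|$. By~\eqref{eq:deficit} and the induction hypothesis,
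\[
\frac{d(X)}{2\rho}\geq\sum_k\alpha_{jk}\|\Pi(X^k-\hat X^k)\|+\|\Pi(X-z)\| .
\]
The right-hand side is at least $\|\Pi(X-\hat X)\|$, because $\hat X=\sum_k\alpha_{jk}\hat X^k$.
\end{proof}

The bound does not deteriorate as rounds go by. This lets us reduce every convex problem to the linear one.

\begin{theorem}[Reduction to plain averaging] \label{thm:reduction}
Under a given fair schedule, DJAM converges from every initialization if and only if~\eqref{prob} has a unique solution or the schedule is mixing. The ``if'' part also holds for DJAM-R.
\end{theorem}

\begin{proof}
For $c\in C$, let $\bar V_c:=\lim_tV_c(t)$, and let $X_c(t)$ be a message held at time $t$ with $\|X_c(t)-c\|=V_c(t)$. For $t\geq s$, its deficit relative to $c$ and $s$ is at most $\varepsilon_c(s):=V_c(s)^2-\bar V_c^2$, which tends to zero as $s\to\infty$. By Lemma~\ref{lem:chain}(b), $R(X_c(t))\to0$. The sequence $X_c(t)$ is bounded and $R$ is continuous, so
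\begin{equation} \label{eq:toC}
\dist(X_c(t),C)\to0 .
\end{equation}
If the solution is unique, then $C=\{0\}$, and~\eqref{eq:toC} says that $V_0(t)\to0$.

Suppose that the schedule is mixing. Take $c,c'$ in the relative interior of $C$, with radii $\rho,\rho'$ as in Lemma~\ref{lem:shadow}. For fixed $s$, mixing in each coordinate gives $\hat X_c(t)-\hat X_{c'}(t)\to0$. Hence
\[
\limsup_{t\to\infty}\|\Pi(X_c(t)-X_{c'}(t))\|\leq\frac{\varepsilon_c(s)}{2\rho}+\frac{\varepsilon_{c'}(s)}{2\rho'} .
\]
Let $s\to\infty$. The components orthogonal to the span of $C$ vanish by~\eqref{eq:toC}, so $X_c(t)-X_{c'}(t)\to0$.

Now fix $c$ and a subsequence along which $X_c(t)$ tends to some $v$. By~\eqref{eq:toC}, $v\in C$. For each $c'$ in the relative interior, $X_{c'}(t)\to v$ along this subsequence, so $\bar V_{c'}=\|v-c'\|$. It follows that
\[
\bar V_v\leq\bar V_{c'}+\|v-c'\|=2\|v-c'\| .
\]
The relative interior is dense in $C$, so $\bar V_v=0$. By Lemma~\ref{lem:solutions}, the run converges.

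Conversely, suppose that DJAM converges from every initialization and that $C$ contains some $c\neq0$. Choose initial errors $x_{ij}c$ with arbitrary $x_{ij}\in[0,1]$. Every $Q_j$ fixes each point of the segment from $0$ to $c$, so the coefficients $x_{ij}$ follow plain averaging. Their spread must tend to zero. By translation and scaling, this holds for all real contents at time $0$. Finally, each round of plain averaging in DJAM is an invertible linear map. Indeed, since $\alpha_{ji}>0$, we can recover $\Theta_j^i(t)$ from $\Theta_i^j(t+1)$ and the unchanged slots of $j$, and likewise $\Theta_i^j(t)$. Thus any contents at a later time arise from some contents at time $0$, and the schedule is mixing.
\end{proof}

\vspace*{1ex}

\noindent\textbf{Common ancestors.} It remains to find out which schedules are mixing. Matching cuts enter through the following lemma. Let $K:=2n+2$.

\begin{lemma} \label{lem:ancestor}
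Any two messages $X,Y$ held at time $T_{m+K}$ have a common ancestor $Z$, with $b(Z)\geq T_m$ and at depth at most $r$ from both, in each of these cases:
\begin{enumerate}
\item[(a)] the method is DJAM-R, and $r=K$;
\item[(b)] the method is DJAM, the network has no matching cut, and $r=K$;
\item[(c)] the method is DJAM, $n\geq3$, and $r=T_{m+K}-T_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:age}, ancestors of $X$ or $Y$ at depth at most $2n+1$ are born in round $T_m$ or later. In particular, they have parents and twins.

\emph{Step 1: youngest ancestors.} For an agent $i$, let $X[i]$ be the youngest ancestor of $X$ sent by $i$. It exists by connectivity. We claim that it occurs at depth at most $n-1$. If $X[i]\neq X$, then $X[i]$ is a parent of an ancestor $U$, sent by some agent $k$. The message $X[k]$ is no older than $U$, so its parent from $i$ is no older than $X[i]$, and therefore is $X[i]$. Repeating this, we descend from $X[i]$ to $X$ through messages of the form $X[\cdot]$. Each is computed after the previous one, so no agent occurs twice. This proves the claim.

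\emph{Step 2: a coloring.} If $X[i]$ and $Y[i]$ are the same message for some $i$, we have a common ancestor at depth at most $n-1$. Otherwise, color $i$ red if $b(X[i])>b(Y[i])$, and blue if $b(X[i])<b(Y[i])$.

Let $i$ be red and let $k$ be a blue neighbor. Let $A$ be the parent of $X[i]$ from $k$, and $B$ the parent of $Y[k]$ from $i$. We claim that $A$ and $B$ are twins. Indeed, $b(A)\leq b(X[k])<b(Y[k])$. So round $b(A)$ used the edge $\{i,k\}$ before $Y[k]$ was computed, which gives $b(B)\geq b(A)$. By symmetry, $b(A)\geq b(B)$.

\emph{Step 3: reduction to twins.} If both colors occur, connectivity and Step~2 give twins $A$ and $B$ that are ancestors of $X$ and $Y$, respectively, at depth at most $n$. The same is true if all agents have one color, say blue. To see this, let $X$ be sent from $j$ to $i$. Then $b(Y[j])>b(X)$. Since $X$ is still held, the edge $\{i,j\}$ has not been used after round $b(X)$. So the parent of $Y[j]$ from $i$ is the twin of $X$.

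In DJAM-R one twin is a parent of the other, which proves (a). In the remaining steps the method is DJAM, so a parent is always born in a strictly earlier round.

\emph{Step 4: proof of (b).} Apply Steps 1 and 2 to $A,B$ in place of $X,Y$. If $A[i]$ and $B[i]$ are the same message for some $i$, we are done. Otherwise, the sender of $A$ is red and the sender of $B$ is blue. The two colors do not form a matching cut, so some agent $i$, say red, has two blue neighbors. Let $U$ and $Z$ be the parents of $A[i]$ from these neighbors, with $Z$ the older one.

By Step~2, the twin of $U$ is an ancestor of $B$ at depth at most $n$. Agent $i$ computed that twin in round $b(U)$. It was then holding $Z$, because $b(Z)<b(U)<b(A[i])$. Hence $Z$ is an ancestor of both $A$ and $B$ at depth at most $n+1$, and of both $X$ and $Y$ at depth at most $2n+1$.

\emph{Step 5: proof of (c).} Let $\{i,j\}$ be the edge of the twins $A,B$ from Step~3. Since $n\geq3$, one endpoint has another neighbor. By symmetry, assume that $j$ sent $A$ and has a neighbor $k\neq i$. Let $U$ be the parent of $B$ from $j$. We show that $U^i$ or $U^k$ is an ancestor of $A$.

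Each message has a parent born in the previous round, if any, that used its edge. It therefore has an ancestor born in every earlier round that used that edge. Now $A$ is younger than $U^i$. Also, $A^k$ is no older than $U^k$, because $j$ sent $A$ after $U$. So $A$ has ancestors born in rounds $b(U^i)$ and $b(U^k)$. In particular, the younger of $U^i,U^k$, or else its twin, is an ancestor of $A$. Agent $j$ computed that twin while holding the older of $U^i,U^k$. Either way, one of $U^i,U^k$ is an ancestor of $A$.

This common ancestor of $X$ and $Y$ occurs at depth at most $n+2$ from one of them, so it is born in round $T_m$ or later. Birth rounds decrease strictly along chains, so its depth from the other is at most $T_{m+K}-T_m$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Exact convergence conditions] \label{thm:main}
Assume \textup{(A1)}.
\begin{enumerate}
\item[(a)] DJAM converges for every fair schedule and every initialization if and only if~\eqref{prob} has a unique solution or the network has no matching cut.
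\item[(b)] DJAM-R converges for every fair schedule and every initialization.
\item[(c)] If $n\geq3$, DJAM converges from every initialization under each fair schedule with
\begin{equation} \label{eq:series}
\sum_{l\geq0}\alpha^{\,T_{(l+1)K}-T_{lK}}=\infty .
\end{equation}
This holds with probability one if edges are drawn independently from a fixed positive distribution. It also holds if, for all large $m$,
\[
T_{m+1}-T_m\leq\frac{\log m}{K\log(1/\alpha)} .
\]
\item[(d)] If the solution is not unique and the network has a matching cut, DJAM fails to converge for some initialization and some schedule with $T_{m+1}-T_m=O(\log m)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Convergence.} Run plain averaging, and let $a$ and $a'$ be the smallest and largest contents at time $T_m$. Later messages lie in $[a,a']$, and satisfy $a'-X\geq\alpha(a'-X^k)$ and $X-a\geq\alpha(X^k-a)$ for each parent $X^k$. For $X,Y,Z,r$ as in Lemma~\ref{lem:ancestor}, it follows that
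\[
a'-X\geq\alpha^r(a'-Z),\qquad Y-a\geq\alpha^r(Z-a).
\]
Adding these gives $X-Y\leq(1-\alpha^r)(a'-a)$. So the spread, which never increases, is multiplied by at most $1-\alpha^r$ between $T_m$ and $T_{m+K}$. Every fair schedule is thus mixing in cases (a) and (b) of Lemma~\ref{lem:ancestor}. In case (c), it is mixing if~\eqref{eq:series} holds. Theorem~\ref{thm:reduction} now gives the ``if'' part of (a), all of (b), and the first claim of (c).

For independently drawn edges, the differences $T_{(l+1)K}-T_{lK}$ are almost surely finite, independent and identically distributed. So the series~\eqref{eq:series} diverges almost surely. Under the logarithmic bound, its $l$th term is at least $1/((l+1)K)$ for large $l$.

\emph{Divergence.} We prove (d), which includes the ``only if'' part of (a). By Theorem~\ref{thm:reduction}, it suffices to build a schedule with the stated epoch lengths that is not mixing. Let $(S,S^c)$ be a matching cut. Call an edge, and its two slots, \emph{crossing} if it joins $S$ to $S^c$, and \emph{inner} otherwise. A \emph{sweep} uses each inner edge once. Let $\xi$ be the state with $+1$ in all slots held in $S$ and $-1$ in all slots held in $S^c$. Let $\zeta$ equal $\xi$ on inner slots and $0$ on crossing slots.

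Start from $\xi$ and use each crossing edge once. These edges are disjoint, so each endpoint sends the sign of its own side. The result is $-\xi+2\zeta$.

Sweeps leave $\xi$ unchanged. Consider their effect on a state that vanishes on the crossing slots and has maximum norm $\mu$. By connectivity, each agent is joined to an endpoint of a crossing edge by a path of $q\leq n-1$ inner edges. By induction on $q$, its messages have absolute value at most $(1-\alpha^{q+1})\mu$ from sweep $q+1$ onwards. So $n$ sweeps multiply the maximum norm by at most $1-\alpha^n$.

Let phase $l=1,2,\ldots$ use each crossing edge once and then perform $nL_l$ sweeps, where $L_l$ is the least positive integer with $2(1-\alpha^n)^{L_l}\leq1/(4l^2)$. Phase $l$ is a linear map, nonexpansive in the maximum norm, that sends $\xi$ to within $1/(4l^2)$ of $-\xi$. Since $\sum_l1/(4l^2)<1/2$, the state after $l$ phases is within $1/2$ of $(-1)^l\xi$. Its spread is at least $1$, so the schedule is not mixing.

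Finally, phase $l$ contains every edge and has length $O(\log l)$. The epoch starting at $T_m$ therefore lies within two consecutive phases, of index at most $m+2$. Its length is $O(\log m)$.
\end{proof}

The theorem of~\cite{djam} is a special case of part (a): strong convexity gives a unique solution, and their random schedules are almost surely fair. Part (d) shows that the logarithm in (c) cannot be replaced by a function of larger order. It also shows that $n\geq3$ is needed, since a single edge is a matching cut and admits only one schedule. Recognizing networks with a matching cut is NP-complete~\cite{chvatal}; with DJAM-R, no such test is needed.

\vspace*{2ex}

\noindent\textbf{Linear rates.} Let $D(t):=\min_{c\in C}V_c(t)$ be the distance from the slots to the solution set, in the block maximum norm. If the errors converge to $v$, then $\|v-c\|\leq V_c(t)$ for all $c\in C$. So the distance $V_v(t)$ to the limit is at most $2D(t)$. Consider the error bound
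\begin{equation} \label{eq:eb}
\dist(z,C)\leq\kappa R(z)\quad\text{whenever }\|z\|\leq V_0(0).
\end{equation}
All messages lie in this ball.

If one loss $f_j$ is $\mu_j$-strongly convex, then $Q_j$ is a contraction with factor $w_j/(w_j+\mu_j)$, and~\eqref{eq:eb} holds with $\kappa=1+w_j/\mu_j$. The bound also holds, for some $\kappa$, if all losses are piecewise linear-quadratic. In that case each $Q_j$ is piecewise affine~\cite[Prop.~12.30]{rw}, so the graph of $H(z):=(z-Q_j(z))_{j=1}^n$ is a finite union of polyhedra. For such a map, Robinson's theorem~\cite{robinson} gives $\kappa_0,\epsilon_0>0$ such that $\dist(z,H^{-1}(0))\leq\kappa_0\|H(z)\|$ whenever $\|H(z)\|\leq\epsilon_0$. The other points of the ball satisfy $\dist(z,C)\leq V_0(0)\|H(z)\|/\epsilon_0$.

\begin{theorem}[Linear convergence] \label{thm:rate}
Assume~\eqref{eq:eb}. If the solution is unique, let $r=K$. Otherwise, assume one of the cases of Lemma~\ref{lem:ancestor} and take $r$ from there. Then
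\[
D(T_{m+K})\leq\Big(1-\frac{\alpha^{r}}{32\,r^2(\kappa+2)^2}\Big)D(T_m).
\]
\end{theorem}

\begin{proof}
Let $c$ attain $D:=D(T_m)$, and take deficits relative to $c$ and $s=T_m$. Put $\eta:=(2(\kappa+2)\Gamma_r)^{-2}$ and $\delta:=D/(2(\kappa+2))$. Call a message held at time $T_{m+K}$ \emph{far} if its deficit is at most $\eta D^2$.

We claim that some $v\in C$ with $\|v-c\|\leq3D/2$ lies within $D/2$ of every far message. If there are no far messages, take $v=c$. Otherwise, since $r\geq n$, Lemma~\ref{lem:chain}(b) and~\eqref{eq:eb} place each of them within $\kappa\delta$ of $C$. If $C=\{0\}$, take $v=0$. In the remaining case, Lemmas~\ref{lem:ancestor} and~\ref{lem:chain}(a) place any two far messages within $2\delta$ of each other. Let $v$ be the projection of one of them onto $C$. All are then within $(\kappa+2)\delta=D/2$ of $v$, and $\|v-c\|\leq D/2+D$.

Let $c':=c+\frac{\eta}{4}(v-c)\in C$. A far message $X$ satisfies
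\[
\|X-c'\|\leq\Big(1-\frac\eta4\Big)D+\frac\eta4\cdot\frac D2=\Big(1-\frac\eta8\Big)D .
\]
Any other message held at time $T_{m+K}$ satisfies
\[
\|X-c'\|\leq\sqrt{1-\eta}\,D+\frac{3\eta}8D\leq\Big(1-\frac\eta8\Big)D .
\]
Thus $D(T_{m+K})\leq(1-\eta/8)D$, which is the stated bound.
\end{proof}

When $r=K$, the rate per epoch is the same for all fair schedules, however long their epochs. For independently drawn edges and $n\geq3$, the strong law of large numbers turns Theorem~\ref{thm:rate} into almost sure geometric decay of $D(t)$ in $t$. The guaranteed decrease is exponentially small in $n$, and we do not claim that it is sharp. When every loss is strongly convex, the contraction factor in~\cite{djam} is better.

%--------------------------------------%
\section{Field estimation example} \label{sec:example}

\noindent\textbf{Setup.} We revisit the sensor network of~\cite{djam}, in which agent $i$ takes a noisy reading $y_i$ of the local value $\theta_i$ of a field. There, strong convexity comes from a prior that pulls every $\theta_i$ towards a known mean. Suppose instead that the overall level of the field is unknown, so that the prior penalizes only differences between neighbors.

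\vspace*{2ex}

\noindent\textbf{MAP estimation.} The maximum a posteriori estimates then solve~\eqref{prob} with $f_i(\theta_i)=\phi(y_i-\theta_i)$, where we take $\phi$ to be the Huber penalty or the absolute value. These losses are coercive and piecewise linear-quadratic, so (A1) and~\eqref{eq:eb} hold. They are not strongly convex, and the estimate need not be unique.

For instance, place four sensors on the cycle $1,2,3,4$, with unit weights, $\phi=|\cdot|$ and $y=(2,2,-2,-2)$. The optimality conditions show that $\Theta^*=(\frac12,\frac12,-\frac12,-\frac12)$ is a solution and that $C=[-\frac32,\frac32]$.

\vspace*{2ex}

\noindent\textbf{Results: comparing DJAM with DJAM-R.} The groups $\{1,2\}$ and $\{3,4\}$ form a matching cut. Start with errors $+1$ in the slots of the first group and $-1$ in those of the second. All errors stay in $C$, so they follow plain averaging. In phase $l$, use $\{2,3\}$ and $\{4,1\}$ once, and then sweep $\{1,2\}$ and $\{3,4\}$ a total of $\lceil3+2\log_2l\rceil$ times. Each sweep halves the vector $\zeta$ from the proof of Theorem~\ref{thm:main}. That proof then shows that every error in DJAM alternates forever between values above $\frac12$ and below $-\frac12$.

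DJAM-R converges under this same schedule, linearly in the number of epochs. So does DJAM, under any fair schedule, once a diagonal is added to the cycle. The reason is that a matching cut cannot split a triangle, as the lone vertex would have two neighbors on the other side. For the same reason, DJAM converges under every fair schedule when the links triangulate a polygonal region. Trees, rectangular grids and cycles of length at least four all have matching cuts, so on them DJAM has this guarantee only when the estimate is unique. DJAM-R has it in all cases.

\end{document}
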